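# Identifiability of Nonnegative Tensor Decompositions via Hidden Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive scattering criterion of Wang and Yuan certifies a nonnegative tensor decomposition by adding a geometric term to the Lovitz–Petrov dimension budget. We ask whether dimension alone, measured on a different tensor, can do the same work. Two elementary operations turn every nonnegative decomposition into a canonical *resolution*, with the same nonnegative rank and possibly much larger factor spans. For order $d\ge3$, the Lovitz–Petrov inequalities on the resolution of each subset imply minimality and uniqueness, and they hold whenever the scattering criterion does. In particular, every positive value of the scattering term can be replaced by $+\infty$. A finite scattering term is at most $d$, whereas the resolution can add order $n^{d-1}$ dimensions when that term is zero and the modes have size $n$. When a single resolution suffices, the components can be recovered from the tensor in randomized polynomial time. We also classify the injective linear maps that preserve rank one on a prescribed support. Some of them raise the order, and so certify matrix factorizations in which neither factor is separable.

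## 1 Introduction

A tensor decomposition can be read as a list of latent components only if the tensor determines that list. In latent class and topic models the components are nonnegative, and so are the alternatives that must be excluded. A decomposition may then be identifiable even though it has a continuum of real competitors.

The classical deterministic criteria ignore signs. Kruskal (1977) uses the Kruskal ranks of the factors. Lovitz and Petrov (2023) require only that a dimension budget $\beta(S)$ reach $2|S|-1$ on each set $S$ of at least two components, and Sivan (2026) recovers the decomposition in polynomial time under their condition. For nonnegative tensors, Qi, Comon and Lim (2016) proved that rank is additive and uniqueness is preserved under direct sums. Wang and Yuan (2026a) introduced a positive scattering term $\tau(S)$ and showed that $\beta(S)+\tau(S)$ may replace $\beta(S)$. Their subsequent algorithm decides uniqueness for any supplied decomposition with $R$ terms and bit length $L$, in time $G(R)L^{O(R^2)}$ for a computable function $G$ (Wang and Yuan, 2026b).

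In that theory, dimension and scattering are separate sources of identifiability. This paper asks whether they really are separate. *Can one pass to another tensor, posing the same nonnegative identifiability problem, on which the dimension budget alone certifies everything that scattering does?*

The answer is yes, subset by subset. If the support of a slice falls into several pieces, no nonnegative rank-one term can meet two of them, so each piece may be given its own coordinate. If a slice is a nonnegative combination of other slices, it may be deleted, which can disconnect further slices. Repeating these steps gives the resolution. Writing $\beta^*(S)$ for the budget of the resolution of the components in $S$, we prove that

$$\beta^*(S)\ge 2|S|-1\qquad\text{for all }|S|\ge2$$

implies uniqueness. For $d\ge3$ this condition follows from the scattering criterion. It can also hold in cases where the scattering term vanishes and that criterion fails by a wide margin.

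We then determine which other changes of variables are available. Up to linear maps on the modes, every injective linear map preserving rank one on a given support comes from a coloring of its rook graph and a rescaling of its cells. Reshaping and the cutting of slices are two such colorings, and a third accounts for infinite scattering.

Several ingredients have precedents. Irreducible exchanges, rook connectivity and the two thresholds come from Wang and Yuan (2026a). Deleting redundant rows is standard in nonnegative matrix factorization (Gillis, 2020), and amounts to passing to Wang and Yuan's facet coordinates. Cutting is a tensor analogue of ego-splitting in community detection (Epasto, Lattanzi and Paes Leme, 2017). Preservers of product tensors on a full tensor space were described by Westwick (1967). Coordinates obtained by deleting a color class of edges appear in the theory of graph embeddings (Graham and Winkler, 1985; Klavžar and Peterin, 2005).

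Section 2 states the main results. Sections 3–5 treat obstructions, the resolution and the classification, and Section 6 proves the criterion. Consequences, examples and the matrix case occupy Sections 7–9.

## 2 Problem Setup and Main Criterion

Let $d\ge2$. A *decomposition* is a family $P=(P_r)_{r\in[R]}$ with

$$\mathcal T=\sum_{r=1}^R P_r,\qquad P_r=a_r^{(1)}\otimes\cdots\otimes a_r^{(d)},\qquad a_r^{(j)}\in\mathbb R^{n_j}_{\ge0}\setminus\{0\}.$$

It is *minimal* if $R$ equals the least possible length $\operatorname{rank}_+(\mathcal T)$. It is *unique* if every decomposition of $\mathcal T$ with at most $R$ terms has the same multiset of terms. Both properties pass to every subfamily $P_S$, whose sum we denote by $\mathcal T_S$.

Let $A_j$ be the matrix with columns $a_r^{(j)}$, so that the support of a row of $A_j$ is a set of components. Put

$$\beta(P)=\sum_{j=1}^d(\operatorname{rank}A_j-1),\qquad \beta(S)=\beta(P_S).$$

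We use the same notation for real product tensors of any order. The *Lovitz–Petrov condition* is $\beta(S)\ge2|S|-1$ for all $|S|\ge2$. Conditions (M) and (U) of Wang and Yuan (2026a) require $\beta(S)+\tau(S)\ge2|S|-2$ and $\beta(S)+\tau(S)\ge2|S|-1$, respectively, on the same sets. Here $\tau(S)$ is the least enlargement of the factor spans that makes their bridge graph connected. The properties of $\tau$ that we need are recalled in Section 6.

Write $P_r^{-j}=\bigotimes_{l\ne j}a_r^{(l)}$. We call $P$ *regular* if, for every $j$, the tensors $P_1^{-j},\dots,P_R^{-j}$ are linearly independent. The *contact graph* $\Gamma(P)$ joins two components when their factors have disjoint supports in at most one mode.

**Definition 1 (Moves).** Let $f$ be a row of some $A_j$.

- Suppose $\operatorname{supp}f=I'\sqcup I''$ and $\Gamma(P)$ has no edge between $I'$ and $I''$. A *cut* replaces $f$ by the two rows $f\mathbf 1_{I'}$ and $f\mathbf 1_{I''}$. The cut is *proper* if both sets are nonempty.
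- Suppose $f$ is *redundant*, meaning zero or a nonnegative combination of other rows of $A_j$. A *pruning* deletes $f$.

A decomposition is *resolved* if it admits no pruning and no proper cut.

**Theorem 1 (Resolution).** *Let $d\ge2$.*

*(i) Prunings and proper cuts, applied in any order, lead after finitely many steps to a resolved decomposition $P^*$. Up to permutation and positive rescaling of rows, it does not depend on the choices made.*

*(ii) The sum $\mathcal T^*$ of $P^*$ satisfies $\operatorname{rank}_+(\mathcal T^*)=\operatorname{rank}_+(\mathcal T)$.*

*(iii) If $P$ is unique, so is $P^*$. The converse holds when $P$ is regular.*

Set $\beta^*(S)=\beta((P_S)^*)$ and $\Gamma^*(S)=\Gamma((P_S)^*)$. Our conditions are

$$\beta^*(S)\ge2|S|-2\quad\text{for all }S\subseteq[R],\ |S|\ge2,\tag{M*}$$

$$\beta^*(S)\ge2|S|-1\quad\text{for all }S\subseteq[R],\ |S|\ge2.\tag{U*}$$

**Theorem 2 (Resolved Lovitz–Petrov criterion).** *Let $d\ge3$.*

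*(i) Under (M\*), $P$ is minimal and regular. Under (U\*), it is unique.*

*(ii) Condition (M) implies (M\*), and (U) implies (U\*). Both implications remain true if (M) or (U) is assumed only for the sets with $\tau(S)=0$.*

Thus it matters only whether the scattering term vanishes. The table compares the criteria on a set with connected contact graph, in modes of size $n$. Its last entry is proved in Theorem 6.

| Criterion | Quantity compared with $2\lvert S\rvert-1$ | Gain from positivity |
|---|---|---|
| Lovitz–Petrov | $\beta(S)$ | none |
| Wang–Yuan | $\beta(S)+\tau(S)$ | at most $d$ |
| Theorem 2 | $\beta^*(S)$ | can have order $n^{d-1}$ |

## 3 Obstructions and the Splitting Mechanism

A finite family of nonzero vectors *splits* if it can be partitioned into two nonempty parts whose spans meet only in zero. Our linear-algebraic input is the following result.

**Theorem 3 (Lovitz and Petrov, 2023, Theorem 4).** *If a family $E$ of nonzero product tensors does not split, then $\beta(E)\le\dim\operatorname{span}E-1$.*

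The *rook graph* of a set $U\subseteq[n_1]\times\cdots\times[n_d]$ joins two cells that differ in exactly one position. The support of a rank-one tensor is a *box*, that is, a product set, and every box is rook-connected. Two components are adjacent in $\Gamma(P)$ exactly when their boxes contain equal or adjacent cells. Hence the connected components of $\Gamma(P)$ correspond to those of the rook graph of $\operatorname{supp}\mathcal T$.

Every term of every decomposition of $\mathcal T$ is supported in $\operatorname{supp}\mathcal T$. A change of variables therefore needs to preserve rank one only on that set.

**Definition 2 (Embedding).** Let $\mathbb R^U$ be the space of tensors supported in $U$. An *embedding* of $U$ is an injective linear map $\Phi:\mathbb R^U\to V_1\otimes\cdots\otimes V_m$, for any $m$ and any real vector spaces $V_l$, that sends every nonnegative rank-one tensor in $\mathbb R^U$ to a product tensor.

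The inclusion of $\mathbb R^U$ in the ambient space is an embedding.

**Definition 3 (Obstruction).** An *M-obstruction* is a nonminimal decomposition whose proper subfamilies are all minimal. A *U-obstruction* is a nonunique decomposition whose proper subfamilies are all unique.

Every nonminimal or nonunique decomposition contains an obstruction of the corresponding kind, and an obstruction has at least two terms.

**Lemma 1 (Budget of an obstruction).** *Let $P$ be an obstruction with $p$ terms. Then $\Gamma(P)$ is connected, and every embedding $\Phi$ of $\operatorname{supp}\mathcal T$ satisfies $\beta(\Phi P)\le2p-2$. For an M-obstruction, $\beta(\Phi P)\le2p-3$.*

*Proof.* Let $Q=(Q_s)_{s\in[q]}$ witness the failure. Thus $q<p$ in the M case, while $q\le p$ and $Q\ne P$ as multisets in the U case.

Suppose that $\sum_{r\in S}P_r=\sum_{s\in J}Q_s$ for a pair $(S,J)$ other than $(\varnothing,\varnothing)$ and $([p],[q])$. The complementary sums also agree. Since nonnegative terms cannot cancel, $S$ is nonempty and proper. Minimality of the two proper subfamilies gives $|J|\ge|S|$ and $q-|J|\ge p-|S|$. This is impossible if $q<p$. If $q=p$, uniqueness of the two subfamilies gives $Q=P$. So no such pair exists.

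If $\Gamma(P)$ were disconnected, the terms of $P$ and $Q$ lying in one rook component would form such a pair. Hence it is connected.

The family consisting of the $\Phi P_r$ and the $-\Phi Q_s$ sums to zero. By injectivity it has no nonempty proper vanishing subsum, so it does not split. Its span has dimension at most $p+q-1$, and Theorem 3 gives $\beta(\Phi P)\le p+q-2$. ∎

## 4 Support Geometry and the Resolution

Three properties of moves follow directly from Definition 1.

- A cut leaves the contact graph unchanged, and a pruning can only remove edges.
- No move lowers the rank of a factor matrix or creates a zero column.
- A move on $P$ restricts to a move on every $P_S$, possibly an improper cut.

### 4.1 Cutting and Pruning

In this subsection $P'$, with sum $\mathcal T'$, arises from $P$ by one move. For notation, the move acts on row $i$ of $A_1$, which we call $f$.

**Lemma 2 (Cutting).** *For a cut, adding the two new coordinates together is a length-preserving bijection from the decompositions of $\mathcal T'$ to those of $\mathcal T$.*

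*Proof.* The $i$th slice of $\mathcal T$ is $M'+M''$, where

$$M'=\sum_{r\in I'}f_rP_r^{-1},\qquad M''=\sum_{r\in I''}f_rP_r^{-1}$$

are the two new slices of $\mathcal T'$. Components $r\in I'$ and $s\in I''$ overlap in mode 1 and are not adjacent, so they have disjoint supports in two other modes. Every cell of $M'$ therefore differs from every cell of $M''$ in at least two positions.

Let $b\otimes Z$ be a term of a decomposition of $\mathcal T$ with $b(i)>0$. The box $\operatorname{supp}Z$ lies in $\operatorname{supp}M'\cup\operatorname{supp}M''$. Being rook-connected, it lies in exactly one of these sets. Place $b(i)$ in the corresponding new coordinate and zero in the other. Terms with $b(i)=0$ receive two zeros.

Since $M'$ and $M''$ have disjoint supports, the lifted terms sum to $\mathcal T'$. No other lift is supported in $\operatorname{supp}\mathcal T'$. ∎

Pruning is more delicate, because a competing decomposition need not obey the relation that makes $f$ redundant. Recall that a *circuit* is a minimal linearly dependent family.

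**Lemma 3 (Pruning).** *For a pruning, the following hold.*

*(i) $\operatorname{rank}_+(\mathcal T')=\operatorname{rank}_+(\mathcal T)$.*

*(ii) If $P$ is unique, so is $P'$.*

*(iii) If $P'$ is unique and $P$ is not, there is a set $C$ such that $(P_r^{-1})_{r\in C}$ is a circuit and $P_C$ is not unique.*

*Proof.* Let $\pi$ delete coordinate $i$ in mode 1. Let $\sigma$ restore it, using the nonnegative combination that expresses $f$. Both maps preserve nonnegativity, $\pi\sigma$ is the identity, $\pi P_r=P'_r$ and $\sigma P'_r=P_r$. Applying them to decompositions proves (i).

If $P$ is unique and $Q'$ decomposes $\mathcal T'$ with at most $R$ terms, then $\sigma Q'=P$. Hence $Q'=\pi\sigma Q'=P'$, proving (ii).

For (iii), let $Q\ne P$ decompose $\mathcal T$ with at most $R$ terms. The nonzero members of $\pi Q$ must be the $R$ terms of $P'$. After relabeling, $\pi Q_r=\pi P_r\neq0$, which fixes the factors of $Q_r$ outside mode 1 up to scale. Thus

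$$Q_r=P_r+c_r\,e_i\otimes P_r^{-1},\qquad f+c\ge0,\qquad \sum_rc_rP_r^{-1}=0,\qquad c\ne0.$$

Among the nonzero relations $c'$ with $c'_rc_r>0$ on their support, choose one with minimal support $C$. Then $C$ indexes a circuit. Otherwise a suitable multiple of a relation with smaller support could be subtracted from $c'$, removing an entry without reversing any sign.

If $c'_r<0$, then $c_r<0$ and so $f_r>0$. Consequently the terms $P_r+tc'_r\,e_i\otimes P_r^{-1}$, $r\in C$, are nonnegative for all small $t>0$. They give infinitely many decompositions of $\mathcal T_C$ of length $|C|$. ∎

**Lemma 4 (Invariance of relations).** *For every $j$, a move does not change the linear relations among $P_1^{-j},\dots,P_R^{-j}$.*

*Proof.* For $j=1$ these tensors are unchanged. For $j\ne1$, put $Z_r=\bigotimes_{l\ne1,j}a_r^{(l)}$. A vector $c$ is a relation exactly when $\sum_rc_rh_rZ_r=0$ for every row $h$ of $A_1$. A redundant row contributes a redundant equation.

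For a cut, any $r\in I'$ and $s\in I''$ have disjoint supports in some mode other than $1$ and $j$. So $Z_r$ and $Z_s$ have disjoint supports, and the equation for $f$ is equivalent to the equations for its two parts. ∎

### 4.2 The Canonical Resolution

*Proof of Theorem 1.* *Step 1: Termination.* Neither a pruning nor a proper cut creates a zero row. The sum of $2|\operatorname{supp}f|-1$ over all nonzero rows decreases at each proper cut and at each deletion of a nonzero row. So the process stops.

*Step 2: An invariant.* Let $H$ be a graph on $[R]$. Define $D_j(P,H)$ to be the cone generated by the vectors $f\mathbf 1_K$, where $f$ is a row of $A_j$ and $K$ is a connected component of the subgraph of $H$ induced on $\operatorname{supp}f$. We claim that a move does not change these cones when $H\subseteq\Gamma(P)$.

A cut leaves the generators unchanged. For a pruning, write $f=\sum_k\alpha_kf_k$ with $\alpha_k>0$. Then $\operatorname{supp}f_k\subseteq\operatorname{supp}f$, so each $K$ meets $\operatorname{supp}f_k$ in a union of components for $f_k$. Hence $f\mathbf 1_K=\sum_k\alpha_kf_k\mathbf 1_K$ is generated without using $f$.

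*Step 3: Comparison of outcomes.* Let $P^\circ$ be one resolved outcome. Put $H=\Gamma(P^\circ)$, and let $D_j$ be the cone generated by the mode-$j$ rows of $P^\circ$. These rows have $H$-connected supports, and all contact graphs on the way to $P^\circ$ contain $H$. Step 2 gives $D_j(P,H)=D_j$.

Suppose that a decomposition $P'$ has $D_j(P',H)=D_j$ for all $j$. The rows of $P^\circ$ are irredundant, so each spans an extreme ray of its cone. Each is therefore a multiple of a restriction of a row of $P'$. Components that overlap in a mode of $P^\circ$ thus overlap in that mode of $P'$, and $H\subseteq\Gamma(P')$.

Alternating this observation with Step 2 shows that every $P'$ obtained from $P$ by moves satisfies $D_j(P',H)=D_j$ and $H\subseteq\Gamma(P')$. If $P'$ is also resolved, symmetry gives $\Gamma(P')=H$. Its row cones are then the $D_j$. Irredundant generators of a pointed cone are unique up to order and positive scaling, which proves (i).

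*Step 4: Rank and uniqueness.* Lemmas 2 and 3(i)–(ii) give (ii) and the first part of (iii). Regularity is preserved by Lemma 4 and excludes the situation of Lemma 3(iii). This gives the converse. ∎

Since moves restrict to subfamilies, any $P'$ obtained from $P$ by moves satisfies

$$(P'_S)^*=(P_S)^*,\qquad \beta^*(S)\ge\beta(P'_S),\qquad \Gamma^*(S)\subseteq\Gamma(P'_S).\tag{1}$$

## 5 Embeddings of a Support

We now determine all embeddings of a set $U$. A *line* consists of the cells of $U$ with prescribed entries in all but one position. A *square* is a box in $U$ with two sides of size two and all other sides of size one.

Color the edges of the rook graph with colors in $[m]$, not all of which need be used. Let $K_l(x)$ be the connected component of the cell $x$ after the edges of color $l$ are deleted. The coloring $c$ is *admissible* if:

- (a) the edges in each line have one color, and opposite edges of each square have the same color;
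- (b) the map $x\mapsto(K_1(x),\dots,K_m(x))$ is injective.

A *twist* for $c$ is a function $g:U\to\mathbb R\setminus\{0\}$ with $g(x)g(z)=g(y)g(w)$ on every two-colored square with cyclically ordered corners $x,y,z,w$. Define a linear map on $\mathbb R^U$ by

$$\Phi_{c,g}(e_x)=g(x)\,e_{K_1(x)}\otimes\cdots\otimes e_{K_m(x)}.$$

**Theorem 4 (Classification of embeddings).** *For every admissible coloring $c$ and twist $g$, the map $\Phi_{c,g}$ is an embedding. Every embedding of $U$ has the form $(M_1\otimes\cdots\otimes M_m)\Phi_{c,g}$ for such a pair and some linear maps $M_l$.*

*Proof.* *Sufficiency.* Injectivity follows from (b). Let $B\subseteq U$ be the support of a rank-one tensor $Q$. By (a), all edges of $B$ in a given direction have one color. Assign an arbitrary color to directions with no edges, and group the positions by color, writing $x=(x^1,\dots,x^m)$.

Cells of $B$ with the same $x^l$ are joined by edges of other colors, so $K_l(x)$ depends only on $x^l$. The ratio of the values of $g$ across an edge of color $l$ is unchanged when a position of another color is altered. Changing the groups one after another from a base cell shows that $g$ is a product of functions of $x^1,\dots,x^m$ on $B$. The same is true of $Q$. Writing $g(x)Q(x)=\prod_lu_l(x^l)$, we obtain

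$$\Phi_{c,g}(Q)=\bigotimes_{l=1}^m\Bigl(\sum_{x^l}u_l(x^l)\,e_{K_l(x^l)}\Bigr).$$

*Necessity.* Write $\Phi(e_x)=v_1(x)\otimes\cdots\otimes v_m(x)$. By injectivity, distinct cells have distinct tuples of projective points $([v_l(x)])_l$.

For an edge $xy$, the tensor $e_x+e_y$ has rank one. Two product tensors that are nonparallel in two modes have a sum with a flattening of rank two. So the tuples of $x$ and $y$ differ in exactly one entry, whose index we take as $c(xy)$.

No color can occur exactly once on a cycle. Hence triangles, and therefore lines, are monochromatic. A square has either one color or two colors occurring twice each. In the cyclic pattern $l,l,l',l'$, two opposite corners would have tuples that agree outside $l$ and also outside $l'$. These tuples would be equal, which is impossible. This proves (a).

The point $[v_l(x)]$ is constant on $K_l(x)$. Choose a representative of it and call it $M_le_{K_l(x)}$. This determines nonzero scalars $g(x)$ with $\Phi=(M_1\otimes\cdots\otimes M_m)\Phi_{c,g}$, and injectivity of $\Phi$ gives (b).

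Finally, consider a two-colored square. Its indicator has rank one. Apart from fixed factors, the image is $\sum_{a,b=1}^2g_{ab}\,u_a\otimes w_b$, where both $u_1,u_2$ and $w_1,w_2$ are independent and the $g_{ab}$ are the values of $g$ at the corners. Thus $\det(g_{ab})=0$, and $g$ is a twist. ∎

**Remark 1 (Three colorings).** On a full box, each direction has one color and every twist factors. Only reshaping followed by modewise linear maps remains, as in Westwick (1967). On a general support, coloring by direction cuts every slice into its rook components. An unused color appends a mode that records the rook component of a cell, so a disconnected support admits arbitrarily large budgets.

## 6 Proof of the Main Criterion

Let $\Gamma_0(S)$ be the contact graph obtained by pruning $P_S$ until no row is redundant. The remaining rows correspond to the facets of the intrinsic cones of Wang and Yuan (2026a, Proposition 2), so this is their bridge graph on the original factor spans. Their Theorem 3 gives

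$$\tau(S)=0\iff\Gamma_0(S)\text{ is connected},\qquad \Gamma(P_S)\text{ connected}\implies\tau(S)\le d.\tag{2}$$

By (1), $\Gamma^*(S)\subseteq\Gamma_0(S)$. Hence $\tau(S)=0$ whenever $\Gamma^*(S)$ is connected.

### 6.1 The Resolved Splitting Inequality

Pruning can make a nonunique decomposition unique, but only in the presence of a circuit. The next lemma shows that the resolution still detects that circuit.

**Lemma 5 (Circuits).** *If $(P_r^{-j})_{r\in C}$ is a circuit, then $\Gamma^*(C)$ is connected and $\beta^*(C)\le2|C|-3$.*

*Proof.* By Lemma 4 we may assume that $P_C$ is resolved. For nonadjacent $r,s$, the tensors $P_r^{-j}$ and $P_s^{-j}$ have disjoint supports. A circuit does not split, so the contact graph is connected.

The circuit spans a space of dimension $|C|-1$. By Theorem 3, which is immediate for a single mode, the modes other than $j$ contribute at most $|C|-2$ to the budget. Mode $j$ contributes at most $|C|-1$. ∎

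**Theorem 5 (Resolved splitting inequality).** *Let $d\ge2$ and let $P_S$ be an obstruction. Then $\Gamma^*(S)$ is connected, $\tau(S)=0$, and*

$$\beta^*(S)\le2|S|-2.$$

*For an M-obstruction, $\beta^*(S)\le2|S|-3$.*

*Proof.* It suffices to prove connectivity and the bounds. Fix a sequence of moves from $P_S$ to its resolution.

Every move preserves the nonnegative rank of every subsum. The resolution of an M-obstruction is therefore an M-obstruction, and Lemma 1 applies.

Now let $P_S$ be a U-obstruction. By Lemmas 2 and 3(ii), all proper subfamilies remain unique along the sequence. If the resolution is not unique, it is a U-obstruction and Lemma 1 applies again.

Otherwise, consider the first move after which the whole family is unique. By Lemma 2 it is a pruning. Lemma 3(iii) supplies a circuit whose index set $C$ carries a nonunique subfamily just before that move. Proper subfamilies are unique, so $C=S$. Lemma 5 and (1) finish the proof. ∎

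### 6.2 Minimality, Uniqueness, and Scattering

*Proof of Theorem 2.* *Part (i).* By Theorem 5, (M\*) excludes M-obstructions and (U\*) excludes U-obstructions. By Lemma 5, (M\*) also excludes circuits, so $P$ is regular.

*Part (ii).* If $\Gamma^*(S)$ is connected, then $\tau(S)=0$, and the required inequality follows from $\beta^*(S)\ge\beta(S)$.

Otherwise let $S_1,\dots,S_k$, with $k\ge2$, be the components of $\Gamma^*(S)$. Each row of $(P_S)^*$ has connected support, so all its factor matrices are block diagonal. The block on $S_t$ is resolved and is obtained from $P_{S_t}$ by moves. It is therefore $(P_{S_t})^*$, and $\Gamma^*(S_t)$ is connected.

The first case gives $\beta^*(S_t)\ge2|S_t|-2$, which also holds for a singleton. Since $d\ge3$,

$$\beta^*(S)=\sum_{t=1}^k\beta^*(S_t)+d(k-1)\ge2|S|-2k+3(k-1)\ge2|S|-1.\qquad∎$$

## 7 Structural Consequences

### 7.1 Decoupling

Theorem 5 gives an exact reduction that needs no dimension hypothesis. It extends the direct-sum results of Qi, Comon and Lim (2016, Section 4) to summands whose supports may overlap.

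**Corollary 1 (Decoupling).** *Let $S_1,\dots,S_k$ be the components of $\Gamma(P^*)$. Then*

$$\operatorname{rank}_+(\mathcal T)=\sum_t\operatorname{rank}_+(\mathcal T_{S_t}),$$

*and $P$ is unique if and only if every $P_{S_t}$ is unique.*

*Proof.* Nonnegative rank is additive over the rook components of $\mathcal T^*$, since each box lies in one of them. Moves preserve the rank of every subsum, which proves the formula. By Theorem 5 and (1), every U-obstruction lies within one $S_t$. ∎

### 7.2 Recovery from the Tensor

Sivan (2026, Theorem 1.1 and Corollary 1.3) gives a randomized algorithm that recovers, with probability one, any real decomposition of order at least three satisfying the Lovitz–Petrov condition. Its running time is polynomial in the number of entries, in the algebraic model over $\mathbb R$ with univariate root finding. The condition can then be verified in polynomial time.

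**Corollary 2 (Recovery).** *Fix $d\ge3$. Suppose that a rational tensor $\mathcal T$ has a decomposition $P$ such that $P^*$ satisfies the Lovitz–Petrov condition. Then $P$ is unique. It can be recovered and certified from $\mathcal T$ alone, using polynomially many linear programs and one run of Sivan's algorithm, all on inputs of polynomial size.*

*Proof.* By (1), condition (U\*) holds, so $P$ is unique and regular.

The moves can be performed without knowing $P$. The slice for a mode-$j$ row $f$ is $\sum_rf_rP_r^{-j}$. Its rook components correspond to the components of the contact graph on $\operatorname{supp}f$, which identifies the cuts. By regularity, $f$ is redundant exactly when its slice is a nonnegative combination of the other slices in that mode. This is a linear program.

Delete the zero slices first, and let $N=|\operatorname{supp}\mathcal T|$. The sum of $2|\operatorname{supp}M|-1$ over all slices $M$ decreases at every step, so there are at most $2dN$ steps. The entries of $\mathcal T^*$ are zeros and entries of $\mathcal T$, and each of its modes has size at most $N$.

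Sivan's algorithm returns $P^*$. Undo each cut by adding two coordinates, and each pruning by the map $\sigma$ of Lemma 3. ∎

### 7.3 Changing the Modes

Let $\beta^\sharp(S)$ be the supremum of $\beta(\Phi P')$, where $P'$ is obtained from $P_S$ by moves and $\Phi$ is an embedding of the support of its sum. Modewise linear maps cannot increase a budget. By Theorem 4, only the maps $\Phi_{c,g}$ need be considered.

**Corollary 3 (Embedded criterion).** *Let $d\ge2$. If $\beta^\sharp(S)\ge2|S|-2$ for all $|S|\ge2$, then $P$ is minimal. If $P$ is regular and $\beta^\sharp(S)\ge2|S|-1$ for all such $S$, then $P$ is unique. Moreover,*

$$\beta^\sharp(S)\ge\beta(S)+\tau(S),$$

*and (M) implies regularity.*

*Proof.* Moves preserve M-obstructions. By Lemmas 2–4, they also preserve regular U-obstructions. Lemma 1 gives the first two claims.

The displayed inequality is clear if $\tau(S)=0$. If $\tau(S)>0$, then $\Gamma^*(S)$ is disconnected, and Remark 1 gives $\beta^\sharp(S)=+\infty$. Finally, a circuit $C$ as in Lemma 5 has $\tau(C)=0$ and $\beta(C)\le2|C|-3$, contrary to (M). ∎

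## 8 Examples

### 8.1 Explicit Strictness Examples

**Example 1 (One cut).** In format $2\times2\times3$, let

$$\mathcal T=e_1\otimes e_1\otimes e_1+e_1\otimes e_2\otimes e_2+e_2\otimes(e_1+e_2)\otimes(e_1+e_2+e_3).$$

No row is redundant, and the contact graph is the path $1$–$3$–$2$. Thus $\tau([3])=0$ and $\beta([3])=4$, so (U) fails. Cutting the row $(1,1,0)$ turns $A_1$ into the identity matrix. The full budget becomes $5$ and every pair has budget $3$, so the decomposition is unique. It is not unique over $\mathbb R$, because its first two terms sum to $e_1\otimes I_2$.

**Example 2 (Pruning before cutting).** For $k\ge3$, take the $k^2$ terms

$$(e_x+e_\infty)\otimes(e_y+e_\infty)\otimes(e_{x+y}+e_\infty),\qquad x,y\in\mathbb Z_k.$$

The contact graph is complete, so no proper cut exists. On the full set, $\beta+\tau\le3k<2k^2-2$, and (M) fails. In each mode, however, row $\infty$ is the sum of the others. Pruning these rows leaves an edgeless contact graph, and cutting then makes all three factor matrices the identity of size $k^2$. Corollary 2 applies.

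The next construction has zero scattering on the full set and a large gain in dimension. Its length has the largest possible order, since every nonnegative tensor with modes of size $n$ is the sum of its $n^{d-1}$ fibers.

**Theorem 6 (Large hidden dimension).** *For every $d\ge3$ there is $c_d>0$ such that, for all large $n$, some decomposition in $(\mathbb R^n)^{\otimes d}$ with $R\ge c_dn^{d-1}$ terms has the following properties.*

*(i) $P^*$ satisfies the Lovitz–Petrov condition.*

*(ii) $\tau([R])=0$ and $\beta([R])\le d(n-1)$.*

*(iii) The inequality in (M) fails on $[R]$ after every reshaping.*

*Proof.* *Step 1: A banded decomposition.* For $m\ge2$, let $\widetilde P$ have three terms for each $t\in[m]$. All their factors have support $\{2t-1,\dots,2t+2\}\subseteq[2m+2]$ and generic positive entries there. Thus $R=3m$.

A nonempty set $S'$ of columns occupies at least $2|S'|/3+2$ rows. Generic rank equals the matching number of the support, so the deficiency form of Hall's theorem shows that any set $S$ of columns has rank at least $\min\{|S|,\,2|S|/3+2\}$. Hence $\widetilde P$ satisfies the Lovitz–Petrov condition, and its factor matrices have independent rows.

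Its contact graph is connected. Its support $U$ has $N\le4^dm$ cells, with at most $\Delta=2\cdot4^{d-1}$ in each slice.

*Step 2: Identifying coordinates.* Choose all values of maps $h_j:[2m+2]\to[n]$ independently and uniformly, and put $h=(h_1,\dots,h_d)$. For the Hamming distance $\delta$, we want

$$\delta(hx,hy)\ge\min\{2,\delta(x,y)\}\qquad\text{for all }x,y\in U.\tag{3}$$

A pair with $\delta(x,y)=d$ violates (3) with probability at most $d/n^{d-1}$. Any other pair does so with probability at most $d/n$. Each value $h_j(u)$ is involved in at most $\Delta N$ pairs of the first kind and $d\Delta^2$ pairs of the second.

The events sharing a variable with a given event, itself included, therefore have total probability at most

$$2d\Bigl(\frac{d\Delta N}{n^{d-1}}+\frac{d^2\Delta^2}{n}\Bigr).$$

Take $m=\lfloor n^{d-1}/(16d^2\Delta4^d)\rfloor$ and $n$ large, so that this bound is at most $1/4$. The local lemma, with each weight equal to twice the probability of the event, then gives a choice satisfying (3) (Alon and Spencer, 2016, Lemma 5.1.1). Let $P$ be obtained from $\widetilde P$ by adding together the rows that $h_j$ identifies.

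*Step 3: Cuts undo the identification.* Suppose $u\ne v$ and $h_j(u)=h_j(v)$. Let $r$ and $s$ lie in the supports of rows $u$ and $v$ of $\widetilde P$ in mode $j$. If $r=s$, or if $r,s$ are adjacent in $\Gamma(P)$, their original boxes contain cells $x,y$ with $x_j=u$, $y_j=v$ and $\delta(hx,hy)\le1$. Since position $j$ collapses, also $\delta(hx,hy)<\delta(x,y)$. This contradicts (3).

The added rows therefore have disjoint supports with no edges between them. So $\widetilde P$ is obtained from $P$ by cuts and deletion of zero rows. The two have the same resolution, and (i) follows.

*Step 4: Scattering.* The nonzero rows of $P$ are sums of disjoint sets of independent rows, so none is redundant. Thus $\Gamma_0([R])=\Gamma(P)$ is connected, which gives (ii).

Grouping modes keeps the contact graph connected, so by (2) the grouped scattering term is at most $d$. At most one group contains $d-1$ or more modes. The grouped budget is therefore at most $R+dn^{d-2}$, and (iii) follows for large $n$. ∎

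The three terms in each band have identical supports and may be arbitrarily close to parallel. Supports alone do not distinguish them.

### 8.2 Random Sparse Factors

A gain also occurs in the Bernoulli support model used in the experiments of Wang and Yuan (2026a). The following statement compares the two certificates. It does not locate the threshold for uniqueness itself.

**Proposition 1 (Random supports).** *Fix $0<\alpha<1/3$ and $0<\varepsilon<1$, and put $k=n^\alpha$. Let $d=3$ and $n_j=n$. Let the factor entries be nonzero independently with probability $k/n$, with arbitrary positive values. If*

$$\max\{3n,\ 100n^2/k^4\}\le R\le(1-\varepsilon)\frac{n^2\log k}{2k^3},$$

*then, with probability tending to one, (M) fails and $P^*$ satisfies the Lovitz–Petrov condition.*

*Proof.* Put $\rho=k/n$ and $\theta=k^2/n$. By Chernoff's bound, with high probability all factor supports have size $(1+o(1))k$. An independent support meets a set of that size with probability $(1+o(1))\theta$.

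*The resolution.* Let $N_r$ be the set of other components that overlap $r$ in mode 2 or 3. Since $R\theta\ge3k^2$, with high probability $|N_r|\le(2+o(1))R\theta$ for all $r$. Condition on those two modes. Each row of $A_1$ independently contains $r$ and avoids $N_r$ with probability

$$\rho(1-\rho)^{|N_r|}\ge\rho\,k^{-1+\varepsilon-o(1)}.$$

The probability that no row does so is at most $\exp(-k^{\varepsilon-o(1)})$. In such a row, $r$ has no neighbor in the contact graph and can be cut off. A union bound over components and modes shows that all three factor matrices of $P^*$ have rank $R$, which implies the Lovitz–Petrov condition.

*Failure of (M).* Let $X_r,Y_r$ be the supports in modes 1 and 2, and put

$$w_{rs}=2\theta^2\rho\bigl(|X_r\cap X_s|+|Y_r\cap Y_s|\bigr)+\rho^2|X_r\cap X_s|\,|Y_r\cap Y_s|.$$

For $r\ne s$ we have $\mathbb Ew_{rs}\le5\theta^4/k$. So with high probability $\sum_{r\ne s}w_{rs}\le R^2\theta^4/\sqrt k$.

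Fix $S$ with $R/3\le|S|\le2R/3$. Condition on supports for its members that satisfy this bound within $S$, as well as the size estimates. For a component outside $S$, let $Z$ count the members of $S$ that it overlaps in both modes 1 and 2. Then $\mathbb EZ\ge(1-o(1))R\theta^2/3\ge32$.

A random support meets both $X_r$ and $X_s$ with probability at most the product of the separate probabilities plus $\rho|X_r\cap X_s|$. Hence $\operatorname{Var}Z\le\mathbb EZ+\sum_{r\ne s\in S}w_{rs}$, and Chebyshev's inequality gives $\Pr(Z=0)\le1/16$ for large $n$.

Thus $S$ has no outgoing edge with conditional probability at most $16^{-R/3}$. Since $2^R16^{-R/3}\to0$, with high probability no such $S$ is a union of components of $\Gamma(P)$. Some component $C$ then has $|C|>2R/3\ge2n$. By (2), $\beta(C)+\tau(C)\le3n<2|C|-2$. ∎

## 9 Matrix Specialization

For $d=2$, components that share a row are adjacent, so there are no proper cuts. Wang and Yuan (2026a, Theorem 5) show that (M) is then equivalent to $\operatorname{rank}\mathcal T=R$. They also show that (U) is equivalent to two-sided separability: every component has, in each factor matrix, a row supported on it alone. Corollary 3 contains both conditions, and twists and colorings take it beyond them.

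**Example 3 (A twist).** Let $X$ be the sum of the $4\times4$ identity and the cyclic shift, decomposed into its four rows. This classical matrix has rank three, so (M) fails. Its support contains no square, so every nonvanishing function is a twist. Doubling one entry gives a nonsingular matrix. Both twisted factor matrices then have full column rank, and Corollary 3 yields the known value $\operatorname{rank}_+(X)=4$.

**Example 4 (A matrix with six modes).** Let

$$X=(e_1+e_2)(e_1+e_2)^\top+(e_1+e_3)e_3^\top+(e_2+e_4)e_4^\top+e_5(e_1+e_5)^\top+e_6(e_2+e_6)^\top.$$

Both factor matrices have full column rank. Neither is separable, because the first component has no row of its own in either.

The only square in the support is $\{1,2\}\times\{1,2\}$. Give one color to the edges in rows 1 and 2, and a second color to those in columns 1 and 2. Give separate colors to column 3, column 4, row 5 and row 6. This coloring is admissible. With $g=1$, it produces a tensor of format $4\times4\times2\times2\times2\times2$ whose first two modes are as follows.

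| Component | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Mode 1 | $e_1+e_2$ | $e_3$ | $e_4$ | $e_1$ | $e_2$ |
| Mode 2 | $e_1+e_2$ | $e_1$ | $e_2$ | $e_3$ | $e_4$ |

Each of the components $2,\dots,5$ has one further mode, in which its factor is $e_1+e_2$ and all other factors are $e_1$.

Let $|S|\ge2$, and suppose that $S$ contains $k$ of these four components. If $1\notin S$, the budget is $3k-2\ge2k-1$. If $1\in S$, it is at least $3k-\lfloor k/2\rfloor\ge2k+1$. The order-six decomposition satisfies the Lovitz–Petrov condition, so the factorization of $X$ is unique.

## 10 Conclusion

Everything certified by conditions (M) and (U) can be certified by a dimension count, after each subset of components is passed to suitable coordinates. In order at least three, the resolution supplies these coordinates canonically, and it can reveal many dimensions that the scattering term does not register. Theorem 4 lists the remaining injective changes of variables.

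The resolution in (U\*) must in general be recomputed for each subset. For instance, $e_1\otimes e_1\otimes e_1+e_1\otimes e_2\otimes e_2+(1,1)\otimes(1,1,1)\otimes(1,1,1)$ is resolved and satisfies (U), but its first two terms have budget two. Corollary 2 does not cover such cases, and we do not know whether polynomial-time recovery is possible under all of (U\*). The complexity of finding the best coloring in Corollary 3 is also open.

## References

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th ed. Wiley.

Epasto, A., Lattanzi, S. and Paes Leme, R. (2017). Ego-splitting framework: from non-overlapping to overlapping clusters. *Proceedings of KDD 2017*, 145–154.

Gillis, N. (2020). *Nonnegative Matrix Factorization*. SIAM.

Graham, R. L. and Winkler, P. M. (1985). On isometric embeddings of graphs. *Trans. Amer. Math. Soc.* 288, 527–536.

Klavžar, S. and Peterin, I. (2005). Characterizing subgraphs of Hamming graphs. *J. Graph Theory* 49, 302–312.

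Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18, 95–138.

Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11, e27.

Qi, Y., Comon, P. and Lim, L.-H. (2016). Semialgebraic geometry of nonnegative tensor rank. *SIAM J. Matrix Anal. Appl.* 37, 1556–1580.

Sivan, S. (2026). Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693.

Wang, H. and Yuan, M. (2026a). Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606.

Wang, H. and Yuan, M. (2026b). Structure and exact certification of nonnegative tensor decompositions. arXiv:2610.32787.

Westwick, R. (1967). Transformations on tensor spaces. *Pacific J. Math.* 23, 613–620.
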